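\documentclass[aps,12pt,amsmath,amssymb,tightenlines]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ax}{\mathrm{ax}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Block Spins and the Marginal Utility of Information in the Critical Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The marginal utility of information (MUI) of Allen, Stacey and Bar-Yam measures how much each additional unit of description reveals about the individual components of a system. We study it for the zero-field nearest-neighbor Ising model on $\Z^d$, allowing any random variable as a description. At criticality for all $d\geq2$, and uniformly above the critical temperature for $d\geq3$, the MUI at a budget of one nat per $L^d$ sites is, for large $L$, within constant factors of the susceptibility truncated at distance $L$. Block majority rule achieves a constant fraction of the optimal utility. These results assume nothing about critical exponents. At large scales satisfying a growth condition, descriptions that depend only on block magnetizations are optimal to within any prescribed relative error. At criticality the condition holds at every scale for $d=2$ and $d\geq5$, and at a positive fraction of dyadic scales for $d=3,4$. If critical correlations are comparable to a power of distance and block magnetizations have a scaling limit, the MUI is asymptotic to an exact power law. In the plane this gives, unconditionally, a constant times $\rho^{-7/8}$ as the information density $\rho$ tends to zero. The original linear-programming form of the maximal utility has the same critical exponent as ours for $d=2,4$, and for $d=3$ if the exponent $\eta$ exists.
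\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

A large system can only be described by leaving most of it out. In the theory of phase transitions, the traditional choice is to keep one averaged spin for each block of the lattice~\cite{kadanoff}. This choice rests on physical intuition. The same number of bits could be spent on domain walls, on local energies, or on a nonlinear code of the whole configuration. One would like a criterion that ranks all these descriptions, and a theorem that identifies the best.

Allen, Stacey and Bar-Yam~\cite{asb} proposed such a criterion, with the aim of extending the renormalization group's selection of relevant variables to general complex systems. The \emph{utility} of a description is the sum, over components, of the information it gives about each. The derivative of the best utility with respect to the information budget is the \emph{marginal utility of information} (MUI). They computed it for independent blocks and for parity systems. This left open whether the criterion recovers the renormalization group picture at a critical point, the setting that motivated it.

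We answer this question for the nearest-neighbor Ising model, with arbitrary random variables as descriptions. Let $\chi(L)$ be the sum of the correlations between one spin and those within distance $L$. At criticality, in every dimension $d\geq2$, we prove that the MUI satisfies
\begin{equation*}
M(L^{-d})\asymp\chi(L)\qquad\text{for large }L,
\end{equation*}
and that no description beats block majority rule by more than a constant factor. This includes $d=3$, where we do not need to know that critical exponents exist. At large scales where $\chi$ grows regularly, we prove more: an arbitrarily small fraction of the optimal utility is lost by discarding everything except the magnetizations of blocks whose side is a small multiple of $L$.

Section~\ref{sec:systems} introduces the model and the known inequalities we use, and Section~\ref{sec:descriptors} defines the utilities. Sections~\ref{sec:scale} and~\ref{sec:sufficiency} state the two results above. Section~\ref{sec:power} gives exact asymptotics when there is a scaling limit, and Section~\ref{sec:axiomatic} treats the linear program by which the MUI was first defined. Section~\ref{sec:discussion} discusses earlier work and what remains open. The proofs are in the appendices.

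\subsection{List of key concepts}

\begin{itemize}
\item \emph{Descriptor:} Any random variable defined jointly with the spins. It may be nonlocal, nonlinear and randomized. Its cost is its mutual information with the configuration.
\item \emph{Length scale of a budget:} A cost of $\rho$ nats per site defines the length $L=\rho^{-1/d}$.
\item \emph{Block descriptor:} A descriptor that sees the configuration only through the total spins of the cubes in a grid.
\item \emph{Weak observation:} The configuration seen through strong Gaussian noise. Weak observations of separated regions share little information, even at criticality. This is the basis of our main upper bound.
\end{itemize}

\section{Systems}
\label{sec:systems}

\subsection{Definitions}

Let $\sigma\in\{-1,1\}^{\Z^d}$ follow the infinite-volume Gibbs state of the nearest-neighbor ferromagnetic Ising model, in zero field, at inverse temperature $\beta$. Throughout the paper we assume that
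\begin{equation}
\label{eq:standing}
d\geq3\text{ and }0<\beta\leq\beta_c,\qquad\text{or}\qquad d=2\text{ and }\beta=\beta_c.
\end{equation}
A \emph{system} is the collection $\sigma_A$ of spins in a finite set $A\subset\Z^d$, with Shannon entropy $H$, in nats, as its information function. We write $|x|$ for the sup norm of a lattice vector, and $\|\cdot\|$ for Euclidean and operator norms. Define
\begin{equation*}
G(x)=\E\,\sigma_0\sigma_x,\qquad \chi(L)=\sum_{|x|\leq L}G(x),\qquad \eps(L)=\frac{\chi(L)}{L^d},\qquad \gamma(L)=\sup_{|x|\geq L}G(x).
\end{equation*}
An \emph{$\ell$-block} is a cube $\ell z+\{0,\ldots,\ell-1\}^d$ with $z\in\Z^d$. The \emph{magnetization} of a set $B$ is $S_B=\sum_{x\in B}\sigma_x$.

The letters $c,K$ denote positive constants that may change from line to line. They depend only on $d$ unless we say otherwise, and $\asymp$ means equality up to such constants.

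\subsection{Known inequalities}

First, apply any external field supported on a finite set, or condition on finitely many spins. The resulting measure satisfies
\begin{equation}
\label{eq:dss}
0\leq\Cov(\sigma_x,\sigma_z)\leq G(x-z)\Var(\sigma_z)\leq G(x-z).
\end{equation}
The lower bound is the FKG inequality~\cite{fkg}. For the upper bound, note that $\Cov(\sigma_x,\sigma_z)/\Var(\sigma_z)$ is half the change in the mean of $\sigma_x$ when $\sigma_z$ is switched from $-1$ to $1$. Ding, Song and Sun proved that this change is largest in zero field (Theorem~1.1 of Ref.~\cite{dss}). These finite-volume statements pass to the infinite-volume limit.

Second, the Lebowitz inequality~\cite{lebowitz} gives, for every finite $B$,
\begin{equation}
\label{eq:lebowitz}
\E S_B^4\leq3(\E S_B^2)^2.
\end{equation}

Third, by the Messager--Miracle-Sol\'e inequalities~\cite{mms}, $G(x)$ is nonincreasing in each $|x_i|$, and $G(x)\leq G(z)$ whenever $|x|\geq d|z|$. Averaging over $|z|\leq L/d$ gives
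\begin{equation}
\label{eq:gamma}
\gamma(L)\leq d^d\eps(L)\qquad(L\geq1).
\end{equation}

Fourth, for $1\leq r\leq R$,
\begin{equation}
\label{eq:growth}
\chi(R)\leq K(R/r)^{d-1/4}\chi(r),\qquad\text{equivalently}\qquad\eps(R)\leq K(r/R)^{1/4}\eps(r).
\end{equation}
For $d=2$ this follows from $G(x)\asymp|x|^{-1/4}$~\cite{wu}. For $d\geq3$ it follows from the sliding-scale infrared bound $\chi(R)\leq(K/\beta)(R/r)^2\chi(r)$ of Aizenman and Duminil-Copin (Theorem~5.6 of Ref.~\cite{adc}). The factor $1/\beta$ does no harm, since $\chi(\infty)\leq2$ for $\beta\leq1/(4d)$.

Finally, the following bounds hold at $\beta_c$ for $|x|\geq2$. In every dimension, $G(x)\geq c|x|^{1-d}$~\cite{simon}. For $d\geq3$, $G(x)\leq K|x|^{2-d}$~\cite{fss}. Duminil-Copin and Panis~\cite{dp} proved a matching lower bound for $d\geq5$, and $G(x)\geq c|x|^{-2}/\log|x|$ for $d=4$. For $d=3$ they showed that if $G(x)=|x|^{-1-\eta+o(1)}$ for some $\eta$, then $\eta\leq1/2$.

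\section{Descriptors}
\label{sec:descriptors}

\subsection{Maximal and marginal utility}

A descriptor $D$ is a random variable, with values in a standard Borel space, defined jointly with $\sigma_A$. The \emph{maximal utility} at budget $y$ is
\begin{equation}
U_A(y)=\sup\Big\{\sum_{x\in A}I(D;\sigma_x)\;:\;I(D;\sigma_A)\leq y\Big\}.
\end{equation}
This function is concave, because one can choose between two descriptors by an independent coin and record the coin. It is also superadditive: $U_{A\cup A'}(y+y')\geq U_A(y)+U_{A'}(y')$ for disjoint $A,A'$. To see this, generate a descriptor from each of $\sigma_A$ and $\sigma_{A'}$ using independent randomness. The pair costs at most $y+y'$.

Put $A_n=\{0,\ldots,n-1\}^d$. By superadditivity, the utility per site
\begin{equation}
u(\rho)=\lim_{n\to\infty}n^{-d}U_{A_n}(\rho n^d)=\sup_n n^{-d}U_{A_n}(\rho n^d)
\end{equation}
exists. It is concave and nondecreasing, with $u(0)=0$. Its right derivative $M(\rho)$ is the MUI.

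If $A$ is a union of $\ell$-blocks, we call $D$ an \emph{$\ell$-block descriptor} when it is conditionally independent of $\sigma_A$ given the block magnetizations. Restricting to these descriptors, with $n$ a multiple of $\ell$, defines $u_\ell(\rho)\leq u(\rho)$ in the same way. \emph{Majority rule} is the block descriptor that lists the signs of the $S_B$, with ties decided by fair coins.

\subsection{The linear program}

Ref.~\cite{asb} treats the numbers $\phi(V)=I(D;\sigma_V)$ as free variables. They are subject only to $\phi(\emptyset)=0$, $\phi(A)\leq y$ and
\begin{align}
0\leq\phi(V)-\phi(V')&\leq H(V)-H(V')\qquad(V'\subset V),\label{eq:lp1}\\
\phi(V)+\phi(V')-\phi(V\cup V')-\phi(V\cap V')&\leq H(V)+H(V')-H(V\cup V')-H(V\cap V').\label{eq:lp2}
\end{align}
We write $U_A^{\ax}(y)$ for the maximum of $\sum_x\phi(\{x\})$, and put $u^{\ax}(\rho)=\limsup_n n^{-d}U^{\ax}_{A_n}(\rho n^d)$. Every descriptor gives a feasible point, so $U_A\leq U_A^{\ax}$.

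The two can differ. If $y$ is below every pairwise mutual information, then setting $\phi(V)=y$ for all nonempty $V$ is feasible, and has utility $|A|y$ at any $\beta>0$. By contrast, Eq.~\eqref{eq:finite} below gives $U_A(y)\leq K\chi(\infty)y$. We therefore work mainly with $U_A$, and return to $U_A^{\ax}$ in Section~\ref{sec:axiomatic}.

\section{Scale}
\label{sec:scale}

The MUI has units of scale: it counts the components to which a marginal unit of information applies. One might expect this number to be $L^d$ at a budget of one nat per $L^d$ sites. It is in fact of the order of the truncated susceptibility.

\begin{theorem}
\label{thm:main}
Assume~\eqref{eq:standing}. For every finite $A\subset\Z^d$, $y\geq0$ and $L\geq1$,
\begin{equation}
\label{eq:finite}
U_A(y)\leq K\chi(L)\big(y+|A|L^{-d}\big).
\end{equation}
Moreover,
\begin{equation}
u(L^{-d})\asymp\frac{\chi(L)}{L^d}\quad(L\geq1),\qquad M(L^{-d})\asymp\chi(L)\quad(L\geq K).
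\end{equation}
Majority rule on $\lceil L\rceil$-blocks costs at most $L^{-d}$ per site and has utility at least $c\,u(L^{-d})$ per site. All constants depend only on $d$.
\end{theorem}

The proof is in Appendices~\ref{app:weak} and~\ref{app:main}. Its idea is as follows. Within one $L$-block, a nat of information yields utility at most of order $\chi(L)$. The difficulty is that a nat might be useful in many blocks at once, since the blocks are dependent. We therefore add independent noise of variance $\chi(L)$ to each spin. The noise leaves conditional means given $D$ unchanged, and it weakens the single-block bound only by a constant factor. It also reduces the information shared among separated blocks to a bounded amount per block.

The proof also applies to ordinary lossy compression. Let $p_{\rm err}(\rho)$ be the Hamming distortion-rate function. This is the infimum, over $n$ and over descriptors $D\in\{-1,1\}^{A_n}$ of cost at most $\rho n^d$, of the expected fraction of sites with $D_x\neq\sigma_x$.

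\begin{corollary}
\label{cor:hamming}
Under~\eqref{eq:standing}, $\frac12-p_{\rm err}(L^{-d})\asymp\sqrt{\chi(L)/L^d}$ for $L\geq1$. In particular, at $\beta_c$ and for small $\delta$, the rate needed to reach error $\frac12-\delta$ is of order $\delta^{16}$ for $d=2$, and of order $\delta^{2d/(d-2)}$ for $d\geq5$.
\end{corollary}

\section{Sufficiency of Block Magnetizations}
\label{sec:sufficiency}

Theorem~\ref{thm:main} leaves room for fine structure, such as the shapes of domain walls, to contribute a fixed fraction of the optimal utility. We exclude this at scales where the susceptibility is still growing. Call $L$ \emph{$b$-regular} if
\begin{equation}
\chi(r)\leq b\,(r/L)^{1/2}\chi(L)\qquad\text{for all }1\leq r\leq L.
\end{equation}

\begin{theorem}
\label{thm:sufficient}
Assume~\eqref{eq:standing}. For all $b\geq1$ and $\delta\in(0,1)$ there are $\theta>0$ and $L_0$, depending only on $d,b,\delta$, such that
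\begin{equation}
u_\ell(L^{-d})\geq(1-\delta)\,u(L^{-d})
\end{equation}
for every $b$-regular $L\geq L_0$ and every positive integer $\ell\leq\theta L$.
\end{theorem}

Thus each region of side $L$ can be replaced by about $\theta^{-d}$ averages, a number independent of $L$, at a relative loss of at most $\delta$. The proof is in Appendix~\ref{app:sufficient}.

At $\beta_c$ we have $\chi(L)\asymp L^{7/4}$ for $d=2$ and $\chi(L)\asymp L^2$ for $d\geq5$. In these dimensions every scale is $b$-regular for some $b=b(d)$.

For $d=3,4$ at $\beta_c$, consider $a_j=\log\big(2^{-j/2}\chi(2^j)\big)$. Since $\chi(L)\geq cL$, this sequence grows at least linearly. By Eq.~\eqref{eq:growth}, its increments are bounded above. So it equals its running maximum on a set of indices of positive lower density. At each such index, $L=2^j$ is $\sqrt2$-regular, as one sees by rounding $r$ up to a power of two.

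\section{Systems with a Scaling Limit}
\label{sec:power}

\subsection{An exact power law}

For a centered, square-integrable random vector $X$, let
\begin{equation}
V(X,y)=\sup\big\{\E\|\E[X|D]\|^2\;:\;I(D;X)\leq y\big\}.
\end{equation}
This is the variance that $y$ nats can explain. Like $U_A$, it is concave and superadditive, and it vanishes at $y=0$. Given $\alpha$, let $\Phi_k^\ell$ be the vector of the $k^d$ numbers $\ell^{\alpha/2-d}S_B$, where $B$ runs over the $\ell$-blocks of $A_{k\ell}$.

\begin{theorem}
\label{thm:power}
Let $d\geq2$ and $\beta=\beta_c$. Suppose that $G(x)\asymp|x|^{-\alpha}$ for $x\neq0$, and that for each $k$ the vector $\Phi_k^\ell$ converges in law to some $\Phi_k$ as $\ell\to\infty$. Then, as $\rho\to0$,
\begin{equation}
u(\rho)\sim\kappa\,\rho^{\alpha/d},\qquad M(\rho)\sim\frac{\alpha\kappa}{d}\,\rho^{\alpha/d-1}.
\end{equation}
The constant $\kappa\in(0,\infty)$ depends only on the limit field:
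\begin{equation}
\label{eq:kappa}
\kappa=\tfrac12\lim_{\lambda\to0}\lambda^{-\alpha/d}f(\lambda),\qquad f(\lambda)=\sup_k k^{-d}V(\Phi_k,\lambda k^d).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:power}. Under these hypotheses the scaling dimension $\alpha/2$ of the spin can be read from the MUI, whose definition involves no distances or correlation functions.

\subsection{The plane}

For $d=2$ the hypotheses hold with $\alpha=1/4$. Camia, Garban and Newman~\cite{cgn} proved that the rescaled magnetization field converges in law. The bound $G(x)\leq K|x|^{-1/4}$ allows indicators of squares to be replaced by smooth test functions with arbitrarily small $L^2$ error as $\ell\to\infty$, so $\Phi_k^\ell$ converges as well. Hence the critical planar model satisfies, unconditionally,
\begin{equation}
u(\rho)\sim\kappa\rho^{1/8},\qquad M(\rho)\sim\frac{\kappa}{8}\,\rho^{-7/8}.
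\end{equation}

\subsection{High dimensions}

For sufficiently large $d$, the critical $G(x)$ is asymptotic to a multiple of $\|x\|^{2-d}$~\cite{sakai}, and the scaling limit is Gaussian~\cite{aizenman}. Write $\zeta/\|p\|^2$ for the Fourier transform of the limiting covariance. The limiting block magnetizations have a spectral density $g(p)$ on $[-\pi,\pi]^d$ that is asymptotic to $\zeta/\|p\|^2$ at the origin and bounded outside each neighborhood of it. The water-filling formula for Gaussian sources~\cite{berger} gives $f$ in terms of a parameter $s$:
\begin{equation*}
\lambda=\int\tfrac12\log_+\frac{g(p)}{s}\,\frac{dp}{(2\pi)^d},\qquad f(\lambda)=\int\big(g(p)-s\big)_+\frac{dp}{(2\pi)^d}.
\end{equation*}
Let $\omega$ be the volume of the unit ball divided by $(2\pi)^d$, and put $s=\zeta/p_0^2$. As $p_0\to0$ we get $\lambda\sim\omega p_0^d/d$ and $f\sim2\zeta\omega p_0^{d-2}/(d-2)$. Theorem~\ref{thm:power} then gives
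\begin{equation}
M(\rho)\sim\zeta\Big(\frac{\omega}{d\rho}\Big)^{2/d}.
\end{equation}

\section{The Axiomatic Index}
\label{sec:axiomatic}

The linear program admits points that come from no random variable. In low dimensions these points do not change the critical exponent.

\begin{theorem}
\label{thm:axiomatic}
Let $d\geq2$ and $\beta=\beta_c$. Suppose that $G(x)\leq K_0|x|^{-\alpha}$ for $x\neq0$, where $0<\alpha<d/2$. Then for all finite $A$ and $0<\rho\leq1$,
\begin{equation}
\label{eq:ax}
U_A^{\ax}(\rho|A|)\leq K|A|\rho^{\alpha/d},\qquad K=K(d,\alpha,K_0).
\end{equation}
Consequently, at $\beta_c$ and as $\rho\to0$, both $u(\rho)$ and $u^{\ax}(\rho)$ are
\begin{itemize}
\item of order $\rho^{1/8}$ for $d=2$;
\item $\rho^{(1+\eta)/3+o(1)}$ for $d=3$, provided that $\eta$ exists;
\item $\rho^{1/2+o(1)}$ for $d=4$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:axiomatic}. Noisy copies of the spins do not appear in the linear program, so we use sparse sublattices in their place.

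\section{Discussion}
\label{sec:discussion}

\subsection{Information and renormalization}

The closest work in spirit is the mutual-information approach to real-space renormalization~\cite{kr,lenggenhager}. Within it, Gordon, Banerjee, Koch-Janusz and Ringel~\cite{gordon} used transfer matrices and conformal field theory to relate optimal information-bottleneck encoders to the operators of lowest scaling dimension. There one region is compressed so as to retain information about another, across a wide buffer. Here the whole system is compressed, no geometry is imposed on the encoder, and the length scale is set by the budget. B\'eny and Osborne~\cite{beny} derive relevance from the distinguishability of states under noisy observation. The other index in Ref.~\cite{asb}, the complexity profile, was studied for exchange-symmetric Ising models in Ref.~\cite{sgs}.

\subsection{Lossy compression and reconstruction}

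Rate-distortion functions of binary Markov chains and Markov random fields are known exactly at small distortion, through the work of Gray~\cite{gray} and of Hajek and Berger~\cite{hajek}. Corollary~\ref{cor:hamming} concerns the opposite end of the curve, where long-range correlations control the answer. We know of no earlier determination of this regime for the critical Ising model. Galicza and Pete~\cite{gp} ask when a function of the configuration can be reconstructed from a sparse set of spins. Such sets are special cases of descriptors.

\subsection{Sources of the method}

The Gaussian observation process is Eldan's stochastic localization~\cite{eldan}, in the form given by El Alaoui and Montanari~\cite{em}. Those works contain the $1/t$ bound on the mean conditional covariance. The analogous idea for randomly revealed spins appears in Ref.~\cite{montanari}. Bauerschmidt and Dagallier~\cite{bd} combined a related flow with the Ding--Song--Sun inequality to prove log-Sobolev inequalities in terms of the full susceptibility, which diverges at $\beta_c$. The step that lets us work at $\beta_c$ is Lemma~\ref{lem:decouple}. It uses the correlation inequality at short distances and combines it with the $1/t$ bound at long ones.

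\subsection{Limitations}

We have not proved Theorem~\ref{thm:sufficient} at irregular scales, should any exist at criticality in dimensions three and four. The hypotheses of Theorem~\ref{thm:power} are verified here only in the plane and in sufficiently high dimensions, and we have no closed form for the planar $\kappa$. We do not determine $u^{\ax}$ for $d\geq5$. The proofs rely on Eq.~\eqref{eq:dss} and do not cover general spin systems.

\section{Conclusion}

The MUI was proposed as a way of finding the important variables of a system without guessing them in advance. For the critical Ising model it selects the variables of the renormalization group. Block spins are optimal up to a constant factor in every dimension $d\geq2$, and block magnetizations are asymptotically sufficient at regular scales. The value of one more unit of information is, up to constants, the susceptibility at the length that the budget can resolve.

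\appendix

\section{Weak Observations}
\label{app:weak}

Let $N_x$ be independent standard Brownian motions, independent of the spins and of any descriptor under discussion. Put
\begin{equation*}
Y_x(t)=t\sigma_x+N_x(t),\qquad Z_A(h)=\E\,e^{h\cdot\sigma_A}.
\end{equation*}
The density of $Y_A(t)$ with respect to the law of $N_A(t)$ is $e^{-t|A|/2}Z_A(\cdot)$.

Suppose that each site $x\in A$ is observed up to its own time $\tau_x$. Since $\sigma_x^2=1$, the conditional law of $\sigma_A$ is the Ising measure with external field $Y_x(\tau_x)$. Its mean $\hat\sigma$ and covariance matrix $\Gamma$ are the gradient and Hessian of $\log Z_A$ at that field. By Eq.~\eqref{eq:dss},
\begin{equation}
\label{eq:Gamma}
0\leq\Gamma_{xz}\leq G(x-z).
\end{equation}
If the times of the sites in a set $J$ advance at unit speed, It\^o's formula gives the standard filtering equation
\begin{equation}
\label{eq:filter}
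d\hat\sigma_x=\sum_{z\in J}\Gamma_{xz}\,d\hat N_z.
\end{equation}
Here the innovations $d\hat N_z=dY_z-\hat\sigma_z\,ds$ are independent Brownian motions in the filtration of the observations.

We record two consequences. By Eq.~\eqref{eq:filter}, $\E\hat\sigma_x\hat\sigma_{x'}$ has derivative $\sum_{z\in J}\E\,\Gamma_{xz}\Gamma_{x'z}\geq0$. Therefore
\begin{equation}
\label{eq:monotone}
\E\,\Gamma_{xx'}=G(x-x')-\E\hat\sigma_x\hat\sigma_{x'}\quad\text{is nonincreasing in every }\tau_z.
\end{equation}
Next, write $\Gamma(v)$ for the covariance when all times equal $v$. The estimator $v^{-1}\sum_xY_x(v)$ of $S_A$ has mean square error $|A|/v$, and the conditional mean does at least as well. Therefore
\begin{equation}
\label{eq:screen}
\sum_{x,z\in A}\E\,\Gamma_{xz}(v)\leq|A|/v.
\end{equation}

\begin{lemma}
\label{lem:decouple}
Let $A$ be the union of finite sets $B_1,\ldots,B_n$ at mutual distances at least $w\geq1$. Let $t>0$, and let $\iota$ be the logarithm of the density of the law of $Y_A(t)$ with respect to the product of the laws of the $Y_{B_i}(t)$, evaluated at $Y_A(t)$. Then
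\begin{align}
\E\,\iota&\leq K|A|\,t\,\eps(w)\log\big(e+t\chi(w)\big),\label{eq:iota1}\\
\E\,\iota^2&\leq K\big(1+t|A|\gamma(w)\big)^4.\label{eq:iota2}
\end{align}
\end{lemma}

\begin{proof}
We have $\iota=\log Z_A(Y_A)-\sum_i\log Z_{B_i}(Y_{B_i})$. For $x\in B_i$ put
\begin{equation*}
\Delta_x(s)=\E[\sigma_x|Y_A(s)]-\E[\sigma_x|Y_{B_i}(s)].
\end{equation*}
When all times advance together, It\^o's formula gives $d\log Z_A=\hat\sigma\cdot dY+\frac12(|A|-\|\hat\sigma\|^2)\,ds$, and likewise for each $B_i$. Subtracting, we obtain a form of the classical likelihood-ratio identity~\cite{kailath}:
\begin{equation}
\label{eq:ito}
\iota=\int_0^t\Delta\cdot d\hat N+\frac12\int_0^t\|\Delta\|^2\,ds.
\end{equation}

Fix $s\leq t$ and $i$. Observe $B_i$ up to time $s$, and then let the common time $v$ of the other sites run from $0$ to $s$. For $x\in B_i$, the total increment of the martingale $\hat\sigma_x$ in this second stage is $\Delta_x(s)$. Its quadratic variation is
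\begin{equation}
\label{eq:qv}
\int_0^s\sum_{z\in A\setminus B_i}\Gamma_{xz}^2\,dv.
\end{equation}
By Eq.~\eqref{eq:Gamma}, this is at most $t|A|\gamma(w)^2$. The Burkholder--Davis--Gundy inequality gives $\E\Delta_x(s)^4\leq K(t|A|\gamma(w)^2)^2$. Hence $\int_0^t\|\Delta\|^2ds$ has $L^2$ norm at most $K(t|A|\gamma(w))^2$, and Eq.~\eqref{eq:iota2} follows from Eq.~\eqref{eq:ito}.

For the mean, use $\Gamma_{xz}^2\leq G(x-z)\Gamma_{xz}$ in~\eqref{eq:qv} and take expectations. By Eq.~\eqref{eq:monotone}, lowering the times on $B_i$ from $s$ to $v$ can only increase the result. Summing over $i$ and $x\in B_i$, we get
\begin{equation*}
\E\|\Delta(s)\|^2\leq\int_0^tF(v)\,dv,\qquad F(v)=\sum_{\substack{x,z\in A\\|x-z|\geq w}}G(x-z)\,\E\,\Gamma_{xz}(v).
\end{equation*}
Eq.~\eqref{eq:screen} gives $F(v)\leq|A|\gamma(w)/v$. This is not integrable at zero, so for small $v$ we split the sum at a distance $R\geq w$. Using Eq.~\eqref{eq:Gamma} below $R$ and Eq.~\eqref{eq:screen} above it,
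\begin{equation*}
F(v)\leq|A|\big(\gamma(w)\chi(R)+\gamma(R)/v\big).
\end{equation*}
For $v\leq1/\chi(w)$ take $R=w\,(v\chi(w))^{-1/d}$. Eqs.~\eqref{eq:gamma} and~\eqref{eq:growth} give
\begin{equation*}
\chi(R)\leq K(v\chi(w))^{1/(4d)}/v,\qquad\gamma(R)\leq K(v\chi(w))^{1/(4d)}\eps(w).
\end{equation*}
Thus, for all $v>0$,
\begin{equation*}
F(v)\leq K|A|\,\eps(w)\,v^{-1}\min\big\{1,(v\chi(w))^{1/(4d)}\big\}.
\end{equation*}
The integral of this over $[0,t]$ is at most $K|A|\eps(w)\log(e+t\chi(w))$. Taking expectations in Eq.~\eqref{eq:ito} proves Eq.~\eqref{eq:iota1}.
\end{proof}

The lemma limits how often a descriptor's information can be reused. In its setting, let $\pi$ be the product of the laws of the $Y_{B_i}(t)$, and let $\nu$ be the conditional law of $Y_A(t)$ given $D$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence
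\begin{equation}
\label{eq:reuse}
\sum_iI(D;Y_{B_i})\leq\E\KL(\nu\|\pi)=I(D;Y_A)+\E\,\iota\leq I(D;\sigma_A)+\E\,\iota.
\end{equation}

Now let $A$ be any finite set and $w$ a positive integer. Call the nonempty intersections of $A$ with $w$-blocks its \emph{$w$-cells}. Color them with $2^d$ colors according to the parities of the block coordinates. Distinct cells of one color are at distance at least $w$. Applying Eqs.~\eqref{eq:reuse} and~\eqref{eq:iota1} to each color gives
\begin{equation}
\label{eq:cells}
\sum_{w\text{-cells }B}I\big(D;Y_B(t)\big)\leq2^dI(D;\sigma_A)+K|A|\,t\,\eps(w)\log\big(e+t\chi(w)\big).
\end{equation}

We will convert information into a bound on conditional means by the variational inequality
\begin{equation}
\label{eq:dv}
\E_\nu[h\cdot Y]\leq\KL(\nu\|\pi)+\log\E_\pi e^{h\cdot Y}.
\end{equation}

\begin{lemma}
\label{lem:transport}
If $B$ lies in an $r$-block, then $\log Z_B(h)\leq\frac12\chi(r)\|h\|^2$. If $t=1/\chi(r)$ and $\pi$ is the product of the laws of $Y_B(t)$ over disjoint sets $B$ of this kind, then every law $\nu$ satisfies
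\begin{equation*}
\|\E_\nu Y\|^2\leq4t\,\KL(\nu\|\pi).
\end{equation*}
\end{lemma}

\begin{proof}
The function $\log Z_B$ and its gradient vanish at zero. By Eq.~\eqref{eq:dss}, its Hessian is everywhere a symmetric matrix with nonnegative entries and row sums at most $\chi(r)$. This proves the first claim. It follows that $\log\E_\pi e^{h\cdot Y}\leq\frac12(t+t^2\chi(r))\|h\|^2=t\|h\|^2$. Take $h=\E_\nu Y/(2t)$ in Eq.~\eqref{eq:dv}.
\end{proof}

\section{Utility and Susceptibility}
\label{app:main}

Here we prove Theorem~\ref{thm:main} and Corollary~\ref{cor:hamming}. For a descriptor $D$, write $m=\E[\sigma_A|D]$. Since each spin is unbiased, $I(D;\sigma_x)=\E\sum_{j\geq1}m_x^{2j}/(2j(2j-1))$. The coefficients sum to $\log2$, so
\begin{equation}
\label{eq:quadratic}
\tfrac12\E m_x^2\leq I(D;\sigma_x)\leq\tfrac12\E m_x^2+\tfrac15\E m_x^4\leq\E m_x^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
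By Eq.~\eqref{eq:growth}, rounding $L$ up changes $\chi(L)$ and $\eps(L)$ by bounded factors. So for the bounds on $U_A$ and $u$ we may take $L$ to be an integer.

\emph{Upper bound.} Let $D$ have cost at most $y$, and put $t=1/\chi(L)$. For each $L$-cell $B$ we have $\E[Y_B(t)|D]=t\,m_B$. Lemma~\ref{lem:transport}, applied to the single set $B$ and averaged over $D$, gives $\E\|m_B\|^2\leq4\chi(L)I(D;Y_B(t))$. Since $t\eps(L)=L^{-d}$, Eq.~\eqref{eq:cells} yields
\begin{equation}
\label{eq:mbound}
\E\|m\|^2\leq K\chi(L)\big(y+|A|L^{-d}\big).
\end{equation}
With Eq.~\eqref{eq:quadratic}, this proves Eq.~\eqref{eq:finite} and $u(L^{-d})\leq K\eps(L)$.

\emph{Lower bound.} Majority rule costs at most $\log2<1$ per block. For an $L$-block $B$,
\begin{equation*}
\E S_B^2=\sum_zG(z)\prod_i(L-|z_i|)_+\geq(L/2)^d\chi(L/2)\geq cL^d\chi(L).
\end{equation*}
The last step is Eq.~\eqref{eq:growth} for $L\geq2$, and is trivial for $L=1$. H\"older's inequality and Eq.~\eqref{eq:lebowitz} give
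\begin{equation}
\label{eq:majority}
(\E|S_B|)^2\geq\frac{(\E S_B^2)^3}{\E S_B^4}\geq cL^d\chi(L).
\end{equation}
Let $s_B$ be the sign recorded for $B$. By Cauchy--Schwarz, used twice,
\begin{equation*}
\sum_{x\in B}\E m_x^2\geq\sum_{x\in B}(\E s_B\sigma_x)^2\geq L^{-d}(\E|S_B|)^2\geq c\chi(L).
\end{equation*}
So majority rule has utility at least $c\eps(L)$ per site.

\emph{The derivative.} Put $\rho=L^{-d}$. Concavity gives $M(\rho)\leq u(\rho)/\rho\leq K\chi(L)$. For $1\leq k\leq L$, the bounds on $u$ and Eq.~\eqref{eq:growth} give $u(k^d\rho)\geq ck^{1/4}u(\rho)$. Fix $k=k(d)$ with $ck^{1/4}\geq2$. For $L\geq k$, concavity gives
\begin{equation*}
M(\rho)\geq\frac{u(k^d\rho)-u(\rho)}{k^d\rho}\geq\frac{u(\rho)}{k^d\rho}\geq c\chi(L).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hamming}]
For $D\in\{-1,1\}^A$, the expected fraction of errors is $\frac12-\E[D\cdot\sigma_A]/(2|A|)$. We have $\E[D\cdot\sigma_A]=\E[D\cdot m]\leq(|A|\,\E\|m\|^2)^{1/2}$, so Eq.~\eqref{eq:mbound} gives one bound. For the other, set $D_x=s_B$ on each block $B$ and use Eq.~\eqref{eq:majority}. The exponents follow from $\eps(L)\asymp L^{-1/4}$ for $d=2$ and $\eps(L)\asymp L^{2-d}$ for $d\geq5$.
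\end{proof}

\section{Reduction to Block Magnetizations}
\label{app:sufficient}

Here we prove Theorem~\ref{thm:sufficient}. Let $P=P_\ell$ be the orthogonal projection that replaces a vector by its average on each $\ell$-block, and let $Q=1-P$. We first show that the covariance of the spins is small on the range of $Q$. We then deduce that the predictions $m$ of any descriptor within the budget are nearly constant on blocks.

\begin{lemma}
\label{lem:smooth}
Let $B$ be a $W$-block, where $W$ is a multiple of $\ell$, and let $C=(G(x-z))_{x,z\in B}$. For every $r'\geq1$,
\begin{equation*}
\|QCQ\|\leq\chi(r')+K\ell\,W^{d-1}\gamma(r').
\end{equation*}
\end{lemma}

\begin{proof}
Put $g=\min\{G,\gamma(r')\}$ and $C'=(g(x-z))_{x,z\in B}$. The function $G-g$ is nonnegative and vanishes for $|x|\geq r'$, so $\|C-C'\|\leq\chi(r')$.

The function $g$ is nonincreasing in each $|x_i|$. Its total variation along any line parallel to an axis is therefore at most $2\gamma(r')$. For $|v|<\ell$, write $v$ as a sum of at most $d\ell$ unit steps. It follows that the sum of $|g(z+v)-g(z)|$ over any cube of side $W$ is at most $2d\ell W^{d-1}\gamma(r')$. Since
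\begin{equation*}
|(QC')_{xz}|\leq\ell^{-d}\sum_{|v|<\ell}|g(x-z+v)-g(x-z)|,
\end{equation*}
all absolute row and column sums of $QC'$ are at most $K\ell W^{d-1}\gamma(r')$. The same bound then holds for $\|QC'\|$.
\end{proof}

\begin{lemma}
\label{lem:flat}
For $b\geq1$ and $\delta>0$ there is $\theta=\theta(d,b,\delta)\in(0,1)$ with the following property. Let $L$ be $b$-regular and let $1\leq\ell\leq\theta L$. Then there is a multiple $W$ of $\ell$ such that, if $A$ is a finite union of $W$-blocks and $I(D;\sigma_A)\leq|A|L^{-d}$,
\begin{equation*}
\E\|Qm\|^2\leq\delta|A|\eps(L).
\end{equation*}
\end{lemma}

\begin{proof}
Let $k\geq2$ be an integer, to be chosen in terms of $d,b,\delta$ alone. We write $K_k$ for constants depending only on $d$ and $k$. We require $\theta\leq1/k$, so that $L\geq k$. Put
\begin{equation*}
r=\lceil L/k\rceil,\qquad t=1/\chi(r),
\end{equation*}
and let $W$ be a multiple of $\ell$ in $[kL,2kL]$. Then $r\leq2L/k$ and $W/r\leq2k^2$, so $t\chi(W)\leq Kk^{2d}$. All observations are taken at time $t$.

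Fix a $W$-block $B\subset A$ and define two functions of $D$. The first is $X=t\|Qm_B\|^2$. The second, $\Lambda$, is the relative entropy of the conditional law of $Y_B$ given $D$ with respect to the law of $Y_B$. Thus $\E\Lambda=I(D;Y_B)$. We will show that, for small enough $\theta$,
\begin{equation}
\label{eq:local}
\E X\leq2^{d+3}I(D;Y_B)+3.
\end{equation}

\emph{Large values of $X$.} Divide $B$ into $r$-cells and color them as before. For each color $j$, let $B^j$ be the union of its cells. Let $\pi_j$ be the product of the laws of the observations of these cells, and let $\iota_j$ be as in Lemma~\ref{lem:decouple}. If $\nu_j$ is the conditional law of $Y_{B^j}$ given $D$, then
\begin{equation*}
\KL(\nu_j\|\pi_j)=\KL\big(\nu_j\,\|\,\text{law of }Y_{B^j}\big)+\E[\iota_j|D]\leq\Lambda+\E\big[|\iota_j|\,\big|\,D\big].
\end{equation*}
Lemma~\ref{lem:transport} gives $t\|m_{B^j}\|^2\leq4\KL(\nu_j\|\pi_j)$. Summing over colors,
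\begin{equation*}
X\leq t\|m_B\|^2\leq2^{d+2}\Lambda+J,\qquad J=4\sum_j\E\big[|\iota_j|\,\big|\,D\big].
\end{equation*}
By Eq.~\eqref{eq:gamma}, $t|B|\gamma(r)\leq(dW/r)^d\leq K_k$. Eq.~\eqref{eq:iota2} therefore gives $4\,\E J^2\leq X_0$ for a constant $X_0>0$ depending only on $d$ and $k$.

Suppose that $X>X_0$. If $J\leq X/2$, then $X\leq2^{d+3}\Lambda$. Otherwise $X\leq X^2/X_0\leq4J^2/X_0$. In either case
\begin{equation}
\label{eq:large}
X\leq2^{d+3}\Lambda+4J^2/X_0.
\end{equation}

\emph{Small values of $X$.} Apply Lemma~\ref{lem:smooth} with $r'=\theta^{1/d}L$, which lies in $[1,L]$. By Eq.~\eqref{eq:gamma}, $\ell W^{d-1}\gamma(r')\leq K_k\chi(r')$. Regularity of $L$ then gives
\begin{equation}
\label{eq:QCQ}
t\|QCQ\|\leq K_k\,t\chi(r')\leq K_k\,b\,\theta^{1/(2d)}.
\end{equation}
Fix a value of $D$ for which $X\leq X_0$, and regard $h=Qm_B$ as a fixed vector. Consider $\xi=t\,h\cdot\sigma_B$ under the unconditioned Ising measure. Since $h=Qh$ and $t\|h\|^2\leq X_0$, we have $\E\xi^2\leq X_0\,t\|QCQ\|$. The first part of Lemma~\ref{lem:transport} gives $\E e^{2|\xi|}\leq2e^{2X_0t\chi(W)}\leq K_k$. Therefore
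\begin{equation*}
\E e^\xi\leq1+\E|\xi|e^{|\xi|}\leq1+K_k(\E\xi^2)^{1/2}.
\end{equation*}
By Eq.~\eqref{eq:QCQ}, this is at most $e$ once $\theta$ is small in terms of $d,b,k$. Then $\log\E e^{h\cdot Y_B}\leq X/2+1$. The conditional mean of $h\cdot Y_B$ given $D$ is $t\,h\cdot m_B=X$. So Eq.~\eqref{eq:dv} gives $X\leq\Lambda+X/2+1$, that is,
\begin{equation}
\label{eq:small}
X\leq2\Lambda+2.
\end{equation}

Together, Eqs.~\eqref{eq:large} and~\eqref{eq:small} show that $X\leq2^{d+3}\Lambda+2+4J^2/X_0$ always. Taking expectations proves Eq.~\eqref{eq:local}.

\emph{Summation.} Multiply Eq.~\eqref{eq:local} by $\chi(r)$, sum over the $|A|/W^d$ blocks, and use Eq.~\eqref{eq:cells} with $w=W$. This gives
\begin{equation*}
\frac{\E\|Qm\|^2}{|A|}\leq K\frac{\chi(r)}{L^d}+K\eps(W)\log\big(e+t\chi(W)\big)\leq K\eps(L)\big(bk^{-1/2}+k^{-1/4}\log k\big).
\end{equation*}
The last step uses regularity and Eq.~\eqref{eq:growth}. Here $K$ depends only on $d$. Choose $k$ so that the right side is at most $\delta\eps(L)$, and then choose $\theta$ as above.
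\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
Define
\begin{equation*}
v_\ell(\rho)=\sup_{n}n^{-d}\,V(P_\ell\sigma_{A_n},\rho n^d),
\end{equation*}
where $n$ runs over multiples of $\ell$. We prove the stronger statement
\begin{equation}
\label{eq:sandwich}
(1-\delta)\,u(L^{-d})\leq\tfrac12v_\ell(L^{-d})\leq u_\ell(L^{-d})\leq u(L^{-d}).
\end{equation}

Any $D$ defined jointly with $P\sigma_A$ can be made conditionally independent of $\sigma_A$ given $P\sigma_A$. It is then a block descriptor of cost $I(D;P\sigma_A)$. Its utility is at least $\frac12\E\|m\|^2\geq\frac12\E\|Pm\|^2$, and $Pm=\E[P\sigma_A|D]$. This proves the middle inequality.

For the first inequality, take $\theta$ from Lemma~\ref{lem:flat} with a parameter $\delta'$ to be chosen. Replacing $\ell$ by a multiple of itself cannot increase $v_\ell$, so we may assume $\theta L/2\leq\ell\leq\theta L$. Let $A=A_n$ with $n$ a multiple of $W$, and let $D$ have cost at most $|A|L^{-d}$.

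Since $|(Qm)_x|\leq2$, we have $m_x^4\leq8(Pm)_x^4+32(Qm)_x^2$. Jensen's inequality and Eq.~\eqref{eq:lebowitz} give $\E(Pm)_x^4\leq\E(P\sigma)_x^4\leq3\eps(\ell)^2$. By Eq.~\eqref{eq:quadratic},
\begin{equation*}
\sum_{x\in A}I(D;\sigma_x)\leq\tfrac12\E\|Pm\|^2+7\,\E\|Qm\|^2+5|A|\eps(\ell)^2.
\end{equation*}
Now $\eps(\ell)\leq(2/\theta)^d\eps(L)$, and $\eps(L)\leq KL^{-1/4}$ by Eq.~\eqref{eq:growth}. Taking the supremum over $D$ and letting $n\to\infty$, we get
\begin{equation*}
u(L^{-d})\leq\tfrac12v_\ell(L^{-d})+\big(7\delta'+K\theta^{-2d}L^{-1/4}\big)\eps(L).
\end{equation*}
By Theorem~\ref{thm:main}, $\eps(L)\leq Ku(L^{-d})$. Choosing $\delta'$ small and then $L_0$ large proves Eq.~\eqref{eq:sandwich}.
\end{proof}

\section{Passage to the Scaling Limit}
\label{app:power}

Here we prove Theorem~\ref{thm:power}, and assume its hypotheses throughout. The bounds of Section~\ref{sec:systems} force $0<\alpha\leq d-1$. Hence $\chi(L)\asymp L^{d-\alpha}$, and all scales are $b$-regular for a single $b$. Put
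\begin{equation*}
f_\ell(\lambda)=\sup_kk^{-d}V(\Phi_k^\ell,\lambda k^d)=\ell^\alpha v_\ell(\lambda\ell^{-d}).
\end{equation*}
By superadditivity, the supremum is also the limit as $k\to\infty$. We must exchange this limit with the limit $\ell\to\infty$.

\begin{lemma}
\label{lem:exchange}
For each $\lambda>0$, $f_\ell(\lambda)\to f(\lambda)$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
For any coupling of centered vectors $X$ and $X'$,
\begin{equation}
\label{eq:lipschitz}
\big|V(X,y)^{1/2}-V(X',y)^{1/2}\big|\leq(\E\|X-X'\|^2)^{1/2}.
\end{equation}
Indeed, a descriptor of $X$ can be made conditionally independent of $X'$ given $X$. Then $I(D;X')\leq I(D;X)$, and conditional expectation is a contraction in $L^2$.

The coordinates of $\Phi_k^\ell$ have uniformly bounded fourth moments, by Eq.~\eqref{eq:lebowitz}. So $\Phi_k^\ell$ and $\Phi_k$ can be coupled with $L^2$ distance tending to zero, and $V(\Phi_k^\ell,y)\to V(\Phi_k,y)$. This gives $\liminf_\ell f_\ell(\lambda)\geq f(\lambda)$.

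For the reverse inequality, fix positive integers $k,j$ and a number $\tau>0$. Divide the cube of side $q(k+j)\ell$ into $q^d$ cubes of side $(k+j)\ell$. In the same corner of each, take a cube $B_i$ of side $k\ell$. The $B_i$ are at mutual distances at least $j\ell$.

Put $t=\tau\ell^{\alpha-d}$. Let $X_i$ be the vector of rescaled block magnetizations in $B_i$, which has the law of $\Phi_k^\ell$. Let $\Psi_i$ be the same linear function of $Y_{B_i}(t)/t$. Then $\Psi_i$ is $X_i$ plus independent Gaussian noise of variance $1/\tau$ in each coordinate.

Let $D$ be a descriptor of cost at most $\lambda q^d(k+j)^d$. By Eqs.~\eqref{eq:reuse} and~\eqref{eq:iota1},
\begin{equation*}
\sum_iI(D;\Psi_i)\leq q^dk^d\lambda',\qquad\lambda'=\lambda(1+j/k)^d+K\tau j^{-\alpha}\log(e+\tau j^d).
\end{equation*}
Since $\E[X_i|D]=\E[\Psi_i|D]$, concavity of $V$ gives
\begin{equation*}
\sum_i\E\|\E[X_i|D]\|^2\leq q^d\,V(\Psi_1,\lambda'k^d).
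\end{equation*}
The $\ell$-blocks outside the $B_i$ form a fraction at most $dj/k$ of all blocks, and each contributes at most $K$ to the explained variance. Letting $q\to\infty$, we obtain
\begin{equation*}
f_\ell(\lambda)\leq k^{-d}V(\Psi_1,\lambda'k^d)+Kj/k.
\end{equation*}
Eq.~\eqref{eq:lipschitz} now yields
\begin{equation*}
\limsup_{\ell\to\infty}f_\ell(\lambda)\leq\big(f(\lambda')^{1/2}+\tau^{-1/2}\big)^2+Kj/k.
\end{equation*}
By concavity, $f(\lambda')\leq(\lambda'/\lambda)f(\lambda)$. Let $k\to\infty$, then $j\to\infty$, and finally $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $u(\rho)\rho^{-\alpha/d}$ as $\rho\to0$. By Theorem~\ref{thm:main}, both lie in $(0,\infty)$. For any $\lambda>0$, they are also the lower and upper limits along the sequence $\rho=\lambda\ell^{-d}$, because $u$ is monotone and consecutive terms of the sequence have ratio tending to one.

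Given $\delta$, take $\theta$ as in Eq.~\eqref{eq:sandwich} and let $\lambda\leq\theta^d$. Apply Eq.~\eqref{eq:sandwich} with $L=\ell\lambda^{-1/d}$, and let $\ell\to\infty$. Lemma~\ref{lem:exchange} gives
\begin{equation*}
(1-\delta)\kappa_+\leq\tfrac12\lambda^{-\alpha/d}f(\lambda)\leq\kappa_-.
\end{equation*}
Since $\delta$ is arbitrary, $\kappa_-=\kappa_+=\kappa$, and Eq.~\eqref{eq:kappa} holds.

Finally, for $s\in(0,1)$, concavity places $M(\rho)$ between the slopes of $u$ over $[\rho,(1+s)\rho]$ and $[(1-s)\rho,\rho]$. Letting $\rho\to0$ and then $s\to0$ gives the asymptotics of $M$.
\end{proof}

\section{Bounding the Linear Program}
\label{app:axiomatic}

Here we prove Theorem~\ref{thm:axiomatic}. Constants may now depend on $\alpha$ and $K_0$.

\begin{lemma}
\label{lem:sublattice}
Under the hypotheses of Theorem~\ref{thm:axiomatic}, let $w$ be a positive integer and let $T$ be a finite subset of a translate of $w\Z^d$. Then
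\begin{equation*}
\sum_{x\in T}H(\sigma_x)-H(\sigma_T)\leq K|T|\,w^{-d\alpha/(d-\alpha)}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $T_p$ contain each site of $T$ with probability $p$, independently of everything else. All conditioning below includes the set $T_p$ itself. Put
\begin{equation*}
q_x(p)=\E\big(\E[\sigma_x|\sigma_{T_p\setminus\{x\}}]\big)^2,\qquad a_{xz}(p)=\E\Cov\big(\sigma_x,\sigma_z\,|\,\sigma_{T_p\setminus\{x,z\}}\big).
\end{equation*}
By the chain rule and Eq.~\eqref{eq:quadratic}, the quantity to be bounded is at most $\sum_xI(\sigma_x;\sigma_{T\setminus\{x\}})\leq\sum_xq_x(1)$. Also $q_x(0)=0$.

Every function of one spin is affine. Revealing $\sigma_z$ therefore raises the mean square of the conditional mean of $\sigma_x$ by $\Cov(\sigma_x,\sigma_z)^2/\Var(\sigma_z)$, computed under the current conditioning. By Eq.~\eqref{eq:dss},
\begin{equation}
\label{eq:qprime}
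q_x'(p)\leq\sum_{z\in T\setminus\{x\}}G(x-z)\,a_{xz}(p),\qquad0\leq a_{xz}(p)\leq G(x-z).
\end{equation}
Similarly, revealing a third spin $\sigma_v$ lowers the mean conditional covariance of $\sigma_x$ and $\sigma_z$ by $\Cov(\sigma_x,\sigma_v)\Cov(\sigma_z,\sigma_v)/\Var(\sigma_v)\geq0$. So $a_{xz}$ is nonincreasing in $p$.

The estimator $S_{T_p}/p$ of $S_T$ has mean square error $|T|(1-p)/p$. Hence
\begin{equation*}
(1-p)^2\sum_{x\neq z}a_{xz}(p)\leq\E\Var(S_T|\sigma_{T_p})\leq|T|(1-p)/p.
\end{equation*}
Using this for $p\leq1/2$, and monotonicity for $p>1/2$, we get $\sum_{x\neq z}a_{xz}(p)\leq4|T|/p$.

Now sum Eq.~\eqref{eq:qprime} over $x$ and split at a distance $R\geq w$. Since $2\alpha<d$,
\begin{equation*}
\frac1{|T|}\sum_xq_x'(p)\leq\sum_{\substack{z\in w\Z^d\\0<|z|\leq R}}G(z)^2+\frac{4\gamma(R)}p\leq K\Big(\frac{R^{d-2\alpha}}{w^d}+\frac{R^{-\alpha}}p\Big).
\end{equation*}
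With $R=(w^d/p)^{1/(d-\alpha)}$, the right side is $Kw^{-d\alpha/(d-\alpha)}p^{\alpha/(d-\alpha)-1}$. Integrating over $p\in(0,1)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:axiomatic}]
Let $\phi$ be feasible with $y=\rho|A|$, and let $T\subset A$. Add the sites of $T$ one at a time, using Eq.~\eqref{eq:lp2} at each step. Since $\phi(T)\leq y$ by Eq.~\eqref{eq:lp1}, this gives
\begin{equation*}
\sum_{x\in T}\phi(\{x\})\leq y+\sum_{x\in T}H(\sigma_x)-H(\sigma_T).
\end{equation*}
Sum this over the $w^d$ residue classes of $A$ modulo $w$. By Lemma~\ref{lem:sublattice},
\begin{equation*}
U_A^{\ax}(\rho|A|)\leq|A|\big(w^d\rho+Kw^{-d\alpha/(d-\alpha)}\big).
\end{equation*}
The choice $w=\lceil\rho^{-(d-\alpha)/d^2}\rceil$ proves Eq.~\eqref{eq:ax}.

For the three consequences, the lower bounds follow from $u^{\ax}\geq u$, Theorem~\ref{thm:main} and the estimates on $G$ in Section~\ref{sec:systems}. For the upper bounds, take $\alpha=1/4$ when $d=2$, and let $\alpha$ increase to $2$ when $d=4$. When $d=3$, let $\alpha$ increase to $1+\eta$, which is allowed because $\eta\leq1/2$.
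\end{proof}

\begin{thebibliography}{99}
\bibitem{kadanoff} L.~P. Kadanoff, Scaling laws for Ising models near $T_c$, Physics \textbf{2}, 263 (1966).
\bibitem{asb} B. Allen, B.~C. Stacey and Y. Bar-Yam, An information-theoretic formalism for multiscale structure in complex systems, arXiv:1409.4708 (2014); Multiscale information theory and the marginal utility of information, Entropy \textbf{19}, 273 (2017).
\bibitem{fkg} C.~M. Fortuin, P.~W. Kasteleyn and J. Ginibre, Correlation inequalities on some partially ordered sets, Commun. Math. Phys. \textbf{22}, 89 (1971).
\bibitem{dss} J. Ding, J. Song and R. Sun, A new correlation inequality for Ising models with external fields, Probab. Theory Relat. Fields \textbf{186}, 477 (2023), arXiv:2107.09243.
\bibitem{lebowitz} J.~L. Lebowitz, GHS and other inequalities, Commun. Math. Phys. \textbf{35}, 87 (1974).
\bibitem{mms} A. Messager and S. Miracle-Sol\'e, Correlation functions and boundary conditions in the Ising ferromagnet, J. Stat. Phys. \textbf{17}, 245 (1977).
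\bibitem{wu} B.~M. McCoy and T.~T. Wu, \emph{The Two-Dimensional Ising Model} (Harvard University Press, 1973).
\bibitem{adc} M. Aizenman and H. Duminil-Copin, Marginal triviality of the scaling limits of critical 4D Ising and $\phi_4^4$ models, Ann. Math. \textbf{194}, 163 (2021).
\bibitem{simon} B. Simon, Correlation inequalities and the decay of correlations in ferromagnets, Commun. Math. Phys. \textbf{77}, 111 (1980).
\bibitem{fss} J. Fr\"ohlich, B. Simon and T. Spencer, Infrared bounds, phase transitions and continuous symmetry breaking, Commun. Math. Phys. \textbf{50}, 79 (1976).
\bibitem{dp} H. Duminil-Copin and R. Panis, New lower bounds for the (near) critical Ising and $\varphi^4$ models' two-point functions, arXiv:2404.05700.
\bibitem{cgn} F. Camia, C. Garban and C.~M. Newman, Planar Ising magnetization field I. Uniqueness of the critical scaling limit, Ann. Probab. \textbf{43}, 528 (2015).
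\bibitem{sakai} A. Sakai, Lace expansion for the Ising model, Commun. Math. Phys. \textbf{272}, 283 (2007); Correct bounds on the Ising lace-expansion coefficients, ibid. \textbf{392}, 783 (2022).
\bibitem{aizenman} M. Aizenman, Geometric analysis of $\phi^4$ fields and Ising models, Commun. Math. Phys. \textbf{86}, 1 (1982); J. Fr\"ohlich, Nucl. Phys. B \textbf{200}, 281 (1982).
\bibitem{berger} T. Berger, \emph{Rate Distortion Theory} (Prentice-Hall, 1971).
\bibitem{kr} M. Koch-Janusz and Z. Ringel, Mutual information, neural networks and the renormalization group, Nat. Phys. \textbf{14}, 578 (2018).
\bibitem{lenggenhager} P.~M. Lenggenhager, D.~E. G\"okmen, Z. Ringel, S.~D. Huber and M. Koch-Janusz, Optimal renormalization group transformation from information theory, Phys. Rev. X \textbf{10}, 011037 (2020).
\bibitem{gordon} A. Gordon, A. Banerjee, M. Koch-Janusz and Z. Ringel, Relevance in the renormalization group and in information theory, Phys. Rev. Lett. \textbf{126}, 240601 (2021).
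\bibitem{beny} C. B\'eny and T.~J. Osborne, The renormalization group via statistical inference, New J. Phys. \textbf{17}, 083005 (2015).
\bibitem{sgs} S. Gheorghiu-Svirschevski and Y. Bar-Yam, Multiscale analysis of information correlations in an infinite-range, ferromagnetic Ising system, Phys. Rev. E \textbf{70}, 066115 (2004).
\bibitem{gray} R.~M. Gray, Information rates of autoregressive processes, IEEE Trans. Inf. Theory \textbf{16}, 412 (1970).
\bibitem{hajek} B. Hajek and T. Berger, A decomposition theorem for binary Markov random fields, Ann. Probab. \textbf{15}, 1112 (1987).
\bibitem{gp} P. Galicza and G. Pete, Sparse reconstruction in spin systems II: Ising and other factor of IID measures, arXiv:2406.09232.
\bibitem{eldan} R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Relat. Fields \textbf{176}, 737 (2020).
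\bibitem{em} A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, IEEE Trans. Inf. Theory \textbf{68}, 7423 (2022).
\bibitem{montanari} A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{bd} R. Bauerschmidt and B. Dagallier, Log-Sobolev inequality for near critical Ising models, Commun. Pure Appl. Math. \textbf{77}, 2568 (2024).
\bibitem{kailath} T. Kailath, A general likelihood-ratio formula for random signals in Gaussian noise, IEEE Trans. Inf. Theory \textbf{15}, 350 (1969).
\end{thebibliography}

\end{document}
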